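# A Wasserstein Modulus for Variable Importance across Model Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean squared partial derivative measures the importance of an input in the same way for kernel machines, soft trees and neural features. The analyst rarely knows which of these classes contains the regression function. We quantify the cost of this uncertainty for fixed-design regression with Gaussian noise and any finite library of reproducing kernel Hilbert space (RKHS) balls. The answer is a between-class modulus, computed by a semidefinite program. It is the largest gap in expected importance between two Gaussian process priors whose marginal laws for the data are close in Wasserstein distance.

(1) The modulus determines which root-mean-square errors can be attained simultaneously in all classes. It does so up to universal constants for nested classes. In general there is a further factor, logarithmic in the number of mutually non-nested classes, which cannot be removed.

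(2) Suppose each class is allowed a failure probability of at most 1/10, and these sum to at most one. Then, for every library, the modulus determines up to universal constants the attainable estimation errors, the shortest honest intervals and the smallest detectable importance.

The results hold at every sample size and design. Our procedures take maxima and minima of quadratic forms in the responses. In a two-class example, the posterior mean under every fixed Gaussian process prior is polynomially worse.

## 1 Introduction

Variable selection in a nonlinear model depends on the model. Two classes of functions can fit the same data equally well and disagree about which inputs matter [3]. Deng et al. [1] put many classes on a common footing. They write each as a Gaussian process (GP) with its own feature map, and score an input by the squared norm of a partial derivative [2]. They observe that no class wins in all their experiments, and they name uncertainty in the feature map as a limitation of their analysis. This leaves a basic question: how well can importance be learned when the correct class is unknown?

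For linear functionals the question has a general answer. Donoho [4] showed that a two-point modulus of continuity governs estimation over a convex class. Cai and Low [5, 6, 7] introduced a modulus between two classes, and used it to treat unions, adaptive intervals and adaptive estimation. Juditsky and Nemirovski [8] obtained near-optimal estimators on unions by combining pairwise affine statistics.

Variable importance is a quadratic functional, and for these the two-point modulus is too small. The sharp results on estimation and adaptation that we know concern models in which the functional, the classes and the noise are diagonal in one basis [9, 10, 11, 12]. Comminges and Dalalyan [13] name non-diagonal functionals and adaptation as the main open directions for the associated tests. Juditsky and Nemirovski [14] construct estimators of general quadratic forms by convex programming, and assess them against numerical lower bounds. In the setting of [1], the derivative, the design and the competing kernels have no common eigenbasis.

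Our starting point is to replace the two functions in the classical modulus by two GP priors. We replace the Euclidean distance between their mean vectors by the Wasserstein distance between their marginal laws for the data. This distance has two descriptions. Its coupling form gives lower bounds against all procedures, and its dual form gives quadratic statistics that match them.

**Contributions.** For fixed designs, Gaussian noise and finite libraries of RKHS balls, we develop a between-class adaptation theory for quadratic functionals.

- Theorem 1 characterizes the attainable root-mean-square errors. It is sharp up to universal constants for nested libraries, and up to a logarithmic factor otherwise.
- Theorem 2 characterizes estimation, honest intervals and selection up to universal constants for arbitrary libraries, when the failure probabilities are at most 1/10 and sum to at most one.
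- Section 4 shows that the problem does not reduce to a single class. The separate risks, the two-point modulus, the best quadratic estimator and the sum of the classes can all give the wrong polynomial rate. It also shows that the logarithmic factor and the summability condition are needed.

We use the setting of [1] but none of its theorems.

## 2 Preliminaries

**Problem Setup.** Fix design points $x_1,\dots,x_n\in\mathbb R^d$ and an input $j$. We observe
$$y=(f(x_1),\dots,f(x_n))^\top+\xi,\qquad \xi\sim\mathcal N(0,S),$$
and the target is
$$\psi=\frac1n\sum_{i=1}^n\Big(\frac{\partial f}{\partial x^j}(x_i)\Big)^2 .$$
The covariance $S$ lies in a known compact convex set $\mathcal S$ of positive semidefinite matrices. We assume that $\sigma^2I\in\mathcal S$ for some $\sigma>0$, and that $S\preceq\sigma^2I$ for all $S\in\mathcal S$. This covers known variance, an unknown variance at most $\sigma^2$, and unknown heteroskedastic variances at most $\sigma^2$.

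### 2.1 Model Classes via Featurized GP

A *library* is a list of models $m=1,\dots,M$, chosen without reference to $y$. In model $m$, we have $f=\phi_m^\top\beta$ for a differentiable feature map $\phi_m$, and $\beta$ lies in
$$K_m=\{\beta:\ \beta^\top H_{mk}\beta\le1,\ k=1,\dots,N\},\qquad H_{mk}\succeq0,\quad \textstyle\sum_kH_{mk}\succ0 .$$
Let $\Phi_m$ and $\dot\Phi_m$ have rows $\phi_m(x_i)^\top$ and $\partial_j\phi_m(x_i)^\top$. Then
$$\mathbb Ey=\Phi_m\beta,\qquad \psi=\psi_m(\beta)=\beta^\top G_m\beta,\qquad G_m=\dot\Phi_m^\top\dot\Phi_m/n .$$

The main case is $N=1$, an RKHS ball. An infinite-dimensional RKHS with bounded derivative evaluations is included. Projecting onto the span of the $2n$ representers of $f(x_i)$ and $\partial_jf(x_i)$ preserves $\mathbb Ey$ and $\psi$, and does not increase the norm.

Further constraints, such as a cap on $\psi$, enter our lower bounds through
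$$\Gamma=\min\{N,\,4\log(2N)\},$$
which equals one for RKHS balls. The *admissible priors* for model $m$ are the laws $\mathcal N(0,C)$ with $C$ in
$$\mathcal C_m=\{C\succeq0:\ \operatorname{tr}(H_{mk}C)\le1,\ k=1,\dots,N\}.$$
This set is compact and convex, and it contains $\beta\beta^\top$ for every $\beta\in K_m$.

A statement holds *under model $m$* if it holds for all $\beta\in K_m$ and $S\in\mathcal S$. Model $a$ is *contained* in model $b$ if every pair $(\mathbb Ey,\psi)$ possible under $a$ is possible under $b$. This is so when the function classes are nested. The *width* $w\le M$ is the largest number of models none of which is contained in another.

### 2.2 Wasserstein Distance between Marginal Laws

The 2-Wasserstein distance between $\mathcal N(0,V_0)$ and $\mathcal N(0,V_1)$ is given by [16]
$$W^2(V_0,V_1)=\min\Big\{\operatorname{tr}(V_0+V_1-2X):\ \begin{pmatrix}V_0&X\\X^\top&V_1\end{pmatrix}\succeq0\Big\}.\tag{1}$$
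Equivalently, $W^2$ is the minimum of $\mathbb E\|Y_1-Y_0\|^2$ over centred, jointly Gaussian vectors with these covariances.

## 3 Methods

### 3.1 Quantifying Variable Importance under Model Uncertainty

**Definition 1 (Between-class modulus).** For an ordered pair of models $(a,b)$, possibly equal, and $r\ge0$, let
$$\omega_{ab}(r)=\max\big\{\operatorname{tr}(G_bC_1)-\operatorname{tr}(G_aC_0):\ W(V_0,V_1)\le\sigma r\big\}.\tag{2}$$
The maximum is over $C_0\in\mathcal C_a$, $C_1\in\mathcal C_b$ and $S_0,S_1\in\mathcal S$, with
$$V_0=\Phi_aC_0\Phi_a^\top+S_0,\qquad V_1=\Phi_bC_1\Phi_b^\top+S_1 .$$

Thus $\omega_{ab}(r)$ measures how much more important input $j$ can be under a prior for $b$ than under a prior for $a$, when the two priors predict nearly the same data. By (1), it is the value of a semidefinite program that does not involve $y$.

**Pairwise Statistics.** The dual of this program gives a statistic that rarely overestimates $\psi$ under $a$, and rarely underestimates it by much under $b$.

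**Lemma 1 (Pairwise upper bound).** *Let $u>0$ and $\ell>\omega_{ab}(\sqrt{8u})$. There is a statistic $L_{ab}$, equal to a quadratic form in $y$ plus a constant, such that for all $x\ge0$,*
$$\mathbb P\Big(L_{ab}>\psi+\frac{x\ell}{2u}\Big)\le e^{-u-x}\quad\text{under model }a,$$
$$\mathbb P\Big(L_{ab}<\psi-\ell-\frac{x\ell}{2u}\Big)\le e^{-u-x}\quad\text{under model }b.$$

The proof is in Appendix B.1. It uses the quadratic lifting and Chernoff argument of [14], with a bound on the moment generating function that turns the dual value into $W^2$. That bound is in the spirit of Maurey's property $(\tau)$ [15].

**Combining the Models.** Given offsets $t_a\ge0$, we use a max–min rule of the kind introduced for affine statistics in [8]:
$$\hat\psi_t=\max_b\,\min_a\,(L_{ab}+t_a).\tag{3}$$
For every index $m$,
$$\min_a(L_{am}+t_a)\ \le\ \hat\psi_t\ \le\ t_m+\max_bL_{mb}.\tag{4}$$
When $m$ is the true model, Lemma 1 controls every statistic in (4). The rule never has to identify $m$.

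### 3.2 Theoretical Guarantees

All our lower bounds follow from one statement. It says that any reliable procedure has an output that counts as correct for two quite different values of the importance.

**Lemma 2 (Pairwise lower bound).** *Let $\delta_0,\delta_1\in(0,1/10]$, and let $\hat t$ be any possibly randomized statistic. Let $D_0(\beta)$ and $D_1(\beta)$ be sets of outputs, jointly measurable in $\beta$ and the output. Suppose that*
$$\mathbb P(\hat t\in D_0(\beta))\ge1-\delta_0\ \text{ under }a,\qquad \mathbb P(\hat t\in D_1(\beta))\ge1-\delta_1\ \text{ under }b.$$
*Then there are $\beta_0\in K_a$ and $\beta_1\in K_b$ with $D_0(\beta_0)\cap D_1(\beta_1)\ne\emptyset$ and*
$$\psi_b(\beta_1)-\psi_a(\beta_0)\ \ge\ \frac{\omega_{ab}\big(\sqrt{\log(1/(\delta_0\delta_1))}\big)}{1600\,\Gamma}.$$

The proof is in Appendix B.2. The usual two-prior method needs $\psi$ to concentrate under each prior, which fails for general kernels. We instead couple the two data sets, and compare the two values of $\psi$ within a single realization.

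**Adaptive Estimation.** Fix target errors $\epsilon_1,\dots,\epsilon_M>0$. The smallest multiple of these targets that one estimator can attain is
$$\mathcal R(\epsilon)=\inf_{\hat\psi}\ \max_m\ \sup_{\beta\in K_m,\,S\in\mathcal S}\ \frac{\{\mathbb E(\hat\psi-\psi)^2\}^{1/2}}{\epsilon_m}.$$

**Theorem 1 (Attainable root-mean-square errors).** *For a library of width $w$, put*
$$h_{ab}=1+\Big|\log\frac{\epsilon_a}{\epsilon_b}\Big|,\qquad \rho(\epsilon)=\max_{a,b}\frac{\omega_{ab}(\sqrt{h_{ab}})}{\max(\epsilon_a,\epsilon_b)} .$$
*Then*
$$\frac{\rho(\epsilon)}{12800\,\Gamma}\ \le\ \mathcal R(\epsilon)\ \le\ (64+18\log w)\,\rho(\epsilon).$$
*The upper bound holds with the infimum restricted to estimators of the form (3) on a sublibrary.*

The proof is in Appendix C. Three cases are worth noting.

- Equal targets give the minimax risk over the union of the classes.
- Targets equal to the separate minimax risks give the price of adaptation.
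- For nested RKHS balls, $w=\Gamma=1$, so the bounds match up to a universal constant however many classes there are. Sobolev balls of decreasing smoothness are an example.

The radius $\sqrt{h_{ab}}$ grows when one class is asked for much greater accuracy than another. This is the mechanism behind the logarithmic price of adaptation found in [20] and [10].

**Uncertainty Quantification and Selection.** When the failure probabilities are summable, the dependence on width disappears. Write $a^\circ$ for model $a$ restricted to the subspace $\ker G_a$, on which $\psi=0$.

**Theorem 2 (Estimates, intervals and selection).** *Let $\delta_m\in(0,1/10]$ satisfy $\sum_m\delta_m\le1$. Put $\kappa=1600\,\Gamma$ and*
$$\Omega_{ab}=\omega_{ab}\big(\sqrt{\log(1/(\delta_a\delta_b))}\big).$$

1. *Consider estimators with $\mathbb P(|\hat\psi-\psi|\le\epsilon_m)\ge1-\delta_m$ under every model $m$. One exists if $\epsilon_a+\epsilon_b>10\,\Omega_{ab}$ for all $a,b$. One exists only if $\epsilon_a+\epsilon_b\ge\Omega_{ab}/\kappa$ for all $a,b$.*

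2. *Let $\Omega_m^*=\max_a\max(\Omega_{am},\Omega_{ma})$. Consider intervals that, under every model $m$, both contain $\psi$ and have length at most $\ell_m$ with probability at least $1-\delta_m$. One exists if $\ell_m>20\,\Omega^*_m$ for all $m$. One exists only if $\ell_m\ge\Omega_m^*/\kappa$ for all $m$.*

3. *Let $\alpha_m\in(0,1/10]$ satisfy $\sum_m\alpha_m\le1$, and put*
$$\Omega_m^\circ=\max_a\,\omega_{a^\circ m}\big(\sqrt{\log(1/(\alpha_a\delta_m))}\big).$$
*Consider rules that, under every model $m$, select input $j$ with probability at most $\alpha_m$ when $\psi=0$, and with probability at least $1-\delta_m$ when $\psi>s_m$. One exists if $s_m>10\,\Omega_m^\circ$ for all $m$. One exists only if $s_m\ge\Omega_m^\circ/\kappa$ for all $m$.*

The proof is in Appendix D. Part 1 describes a trade-off: accuracy in one class can be bought with accuracy in another. Parts 2 and 3 have no such trade-off. One procedure is optimal up to constants in every class at once, among procedures valid over the whole library.

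Taking $\alpha_m=\delta_m/d$ for each input bounds the probability of any false selection by $\delta_m$. For a common failure probability $\delta\le1/10$, the summability condition is $\delta\le1/M$. For larger $\delta$, running the procedures at level $\delta/M$ widens the gap between the bounds by a factor of at most $1+\log M/\log(1/\delta)$, by (A1) below.

## 4 Example Analysis

At distinct design points, smooth features can have arbitrary values and arbitrary $j$-th partial derivatives. We can therefore specify examples directly through $\Phi_m$ and $G_m$. Both examples have $S=I$, and their proofs are in Appendix E.

**O1: Uncertainty between classes is a separate source of difficulty.** Let $n=2p$, $\alpha=p^{-1/4}$ and $R=p^{5/8}$. Take two models with $\beta\in\mathbb R^p$ and $\|\beta\|\le R$:
$$\Phi_0=\begin{pmatrix}I\\0\end{pmatrix},\quad G_0=0;\qquad\qquad \Phi_1=\begin{pmatrix}I\\\alpha I\end{pmatrix},\quad G_1=I.$$

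**Proposition 3.** *With risk meaning worst-case root-mean-square error, the following orders hold up to universal constants.*

| Quantity | Order |
|---|---|
| Minimax risk in either model alone | at most $p^{5/8}$ |
| Two-point modulus of the union at radius one | at most $p^{5/8}$ |
| Minimax risk over the union | $p^{3/4}$ |
| Risk over the union of any polynomial in $y$ of degree at most two | at least $p^{7/8}$ |
| Minimax risk over the sum of the two classes | at least $p$ |

The posterior mean of $\psi$ under a fixed GP prior and a fixed noise level is a polynomial of degree at most two in $y$. So is the posterior mean for a fixed-weight ensemble of such fits. The fourth row rules out all of these, with any constant recentring. The fifth row shows the cost of protecting against both classes by merging them.

**O2: The restrictions in the theorems are needed.** Let $k\ge3$, and let $e_0,\dots,e_k$ be the standard basis of $\mathbb R^{k+1}$. Put $\alpha=(\log k)^{-1/2}$ and $R=(\log k)/\sqrt2$. All models have a scalar coefficient with $|\beta|\le R$, and
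$$\Phi_0=e_0,\quad G_0=0;\qquad\qquad \Phi_m=e_0+\alpha e_m,\quad G_m=1\quad(m=1,\dots,k).$$

**Proposition 4.** *Here $\omega_{ab}(1)\le3\log k$ for all $a,b$. Yet every estimator has error at least $(\log k)^2/4$, with probability at least $1/4$, at some parameter in the library.*

This library has width $k+1$. Hence the factor $\log w$ in Theorem 1 has the right order, and Theorem 2 fails without a summability condition.

## 5 Discussion and Future Directions

Two model classes can be trusted to agree on the importance of an input to the extent that $\omega_{ab}$ and $\omega_{ba}$ are small. These quantities can be computed before any response is observed. The proofs use the derivative only through the matrices $G_m$. They apply equally to contrasts for discrete inputs, to mixed derivatives for interactions, and to averages against any known measure.

**Limitations.** The results condition on the design. They require Gaussian noise, and classes that are centred at zero with known radii. The truth must lie in some class of the library. The constants in the lower bounds are large and have not been optimized.

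The procedures need up to $M^2$ convex programs. Features learned from the same responses are covered only if the library lists every feature map the learner could return. For trees, that list is exponentially long. At fixed confidence and large width, Proposition 4 shows that the pairwise modulus can miss a logarithmic factor, and we have not identified the sharp quantity there.

**Societal Impacts.** Intervals valid over several classes may reduce findings that depend on an arbitrary choice of model. They describe a regression function and do not establish causation.

## References

1. W. Deng, B. Coker, R. Mukherjee, J. Z. Liu, B. A. Coull. Towards a unified framework for uncertainty-aware nonlinear variable selection with theoretical guarantees. arXiv:2204.07293, 2022.
2. L. Rosasco, S. Villa, S. Mosci, M. Santoro, A. Verri. Nonparametric sparsity and regularization. *JMLR* 14, 2013.
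3. A. Fisher, C. Rudin, F. Dominici. All models are wrong, but many are useful. *JMLR* 20, 2019.
4. D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.* 22, 1994.
5. T. Cai, M. Low. Minimax estimation of linear functionals over nonconvex parameter spaces. *Ann. Statist.* 32, 2004.
6. T. Cai, M. Low. An adaptation theory for nonparametric confidence intervals. *Ann. Statist.* 32, 2004.
7. T. Cai, M. Low. On adaptive estimation of linear functionals. *Ann. Statist.* 33, 2005.
8. A. Juditsky, A. Nemirovski. Near-optimal recovery of linear and N-convex functions on unions of convex sets. *Inf. Inference* 9, 2020.
9. D. Donoho, M. Nussbaum. Minimax quadratic estimation of a quadratic functional. *J. Complexity* 6, 1990.
10. S. Efromovich, M. Low. On optimal adaptive estimation of a quadratic functional. *Ann. Statist.* 24, 1996.
11. T. Cai, M. Low. Optimal adaptive estimation of a quadratic functional. *Ann. Statist.* 34, 2006.
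12. J. Klemelä. Sharp adaptive estimation of quadratic functionals. *Probab. Theory Relat. Fields* 134, 2006.
13. L. Comminges, A. Dalalyan. Minimax testing of a composite null hypothesis defined via a quadratic functional in the model of regression. arXiv:1208.1823.
14. A. Juditsky, A. Nemirovski. Estimating linear and quadratic forms via indirect observations. arXiv:1612.01508.
15. B. Maurey. Some deviation inequalities. *Geom. Funct. Anal.* 1, 1991.
16. I. Olkin, F. Pukelsheim. The distance between two random vectors with given dispersion matrices. *Linear Algebra Appl.* 48, 1982.
17. H. Salman et al. Provably robust deep learning via adversarially trained smoothed classifiers. *NeurIPS*, 2019.
18. C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30, 1975.
19. M. Sion. On general minimax theorems. *Pacific J. Math.* 8, 1958.
20. O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 1990.

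## A Additional Background and Technical Derivations

Dividing $y$ and every $\Phi_m$ by $\sigma$, we assume $\sigma=1$ throughout. We write $\mathsf N$ for the standard normal distribution function.

**(A1) Scaling.** By (1), $W^2$ is jointly convex. Hence $s\mapsto\omega_{ab}(\sqrt s)$ is finite, nondecreasing and concave on $[0,\infty)$. It is nonnegative, because $C_0=C_1=0$ and $S_0=S_1=I$ is feasible. Therefore
$$\omega_{ab}(cr)\le c^2\omega_{ab}(r)\qquad(c\ge1).$$

**(A2) The distance $W$.** The function $W$ is continuous. If $V_0,V_1\succ0$, there is $A\succ0$ with $AV_0A=V_1$ and $W^2=\operatorname{tr}(V_0+V_1-2AV_0)$ [16].

For an orthogonal projection $P$, the triangle inequality in $L^2$ gives
$$\big|\sqrt{\operatorname{tr}PV_1}-\sqrt{\operatorname{tr}PV_0}\big|\le W(V_0,V_1).$$

If $V_0,V_1\succeq I$, then $W\le\frac12\|V_1-V_0\|_F$. To see this, put $\Delta=V_1^{1/2}-V_0^{1/2}$. The coupling $Y_i=V_i^{1/2}z$ with $z$ standard normal gives $W\le\|\Delta\|_F$. Also $V_1-V_0=V_1^{1/2}\Delta+\Delta V_0^{1/2}$. In the eigenbases of $V_1$ and $V_0$, this operation multiplies each entry of $\Delta$ by at least 2.

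**(A3) Prior mass.** Let $\gamma\sim\mathcal N(0,C)$ with $C\in\mathcal C_m$, and put $q_k=\gamma^\top H_{mk}\gamma$. Each $q_k$ is a combination of independent $\chi^2_1$ variables with nonnegative weights summing to at most one. So $\mathbb Eq_k\le1$ and $\mathbb Ee^{q_k/4}\le\sqrt2$, which give $\mathbb E\max_kq_k\le\Gamma$. By Markov's inequality,
$$\mathbb P(\sqrt\eta\,\gamma\notin K_m)\le\eta\Gamma .$$

**(A4) Smoothing.** Let $g:\mathbb R^n\to[0,1]$ be measurable and $\zeta\sim\mathcal N(0,I)$. The Neyman–Pearson lemma gives
$$\mathsf N^{-1}\big(\mathbb Eg(x+\zeta)\big)\le\mathsf N^{-1}\big(\mathbb Eg(x'+\zeta)\big)+\|x-x'\|,$$
a fact familiar from randomized smoothing [17].

We also use Gaussian isoperimetry [18]. If a set has standard Gaussian measure at least $1/2$, then the points at distance more than 3 from it have measure at most $1-\mathsf N(3)<0.00135$.

**(A5) A centred Gaussian quadratic form is at least its mean with probability at least $1/60$.** After subtracting the mean, write the form as $Z=\sum_i\lambda_i(g_i^2-1)$ with independent standard normal $g_i$. We may assume $Z\not\equiv0$. Then $\mathbb EZ^2=2\sum\lambda_i^2$ and
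$$\mathbb EZ^4=48\sum\lambda_i^4+12\Big(\sum\lambda_i^2\Big)^2\le15(\mathbb EZ^2)^2 .$$
Hölder's inequality gives $\mathbb E|Z|\ge\|Z\|_2/\sqrt{15}$. The claim follows from
$$\tfrac12\mathbb E|Z|=\mathbb EZ_+\le\|Z\|_2\,\mathbb P(Z>0)^{1/2}.$$

## B Proofs for the Pairwise Bounds

### B.1 Proof for Lemma 1

For symmetric $B$ with $\|B\|_{\rm op}<1$, define
$$g(B)=(I-B)^{-1}-I=B+B(I-B)^{-1}B .$$

**Step 1: a moment bound.** We show that if $y\sim\mathcal N(\mu,S)$ and $S\preceq I$, then
$$\log\mathbb E\,e^{y^\top By/2}\le\tfrac12\operatorname{tr}\big[g(B)(\mu\mu^\top+S)\big].\tag{5}$$

Suppose first that $S\succ0$. Put $\tilde B=S^{1/2}BS^{1/2}$ and $P=B+B(S^{-1}-B)^{-1}B$. Gaussian integration shows that the left side of (5) equals
$$\tfrac12\mu^\top P\mu-\tfrac12\log\det(I-\tilde B).$$
Since $S^{-1}\succeq I$, we have $P\preceq g(B)$. Also $S^{1/2}PS^{1/2}=g(\tilde B)$. The inequality $-\log(1-x)\le x/(1-x)$ for $x<1$ now gives
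$$-\log\det(I-\tilde B)\le\operatorname{tr}g(\tilde B)=\operatorname{tr}(PS)\le\operatorname{tr}[g(B)S].$$
This proves (5). For singular $S$, apply it to $(1-t)S+tI$, let $t\downarrow0$, and use Fatou's lemma.

**Step 2: the dual form of $W$.** We show that for $V_0,V_1\succeq0$,
$$\inf_{\|B\|_{\rm op}<1}\big\{\operatorname{tr}[g(B)V_0]+\operatorname{tr}[g(-B)V_1]\big\}\le-\tfrac12W^2(V_0,V_1).\tag{6}$$

If both matrices are positive definite, take $A$ from (A2) and $B=(A-I)(A+I)^{-1}$. Then $g(B)=(A-I)/2$ and $g(-B)=(A^{-1}-I)/2$. Since $\operatorname{tr}(A^{-1}V_1)=\operatorname{tr}(AV_0)$, the expression in braces equals $-W^2/2$.

In general, $g(\pm B)\succeq-I$. So the infimum is at most $2tn$ plus the infimum for $V_0+tI$ and $V_1+tI$. Letting $t\downarrow0$ proves (6).

**Step 3: duality.** Write $\vartheta=(C_0,S_0,C_1,S_1)$. It ranges over the compact convex set $\mathcal C_a\times\mathcal S\times\mathcal C_b\times\mathcal S$. Let $J(\vartheta)$ be the objective in (2), and put $\bar\omega=\omega_{ab}(\sqrt{8u})$.

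By (A1), the function $s\mapsto\omega_{ab}(\sqrt s)$ has a supergradient $k\ge0$ at $8u$. Thus every $\vartheta$ satisfies
$$J(\vartheta)\le\bar\omega+k\{W^2(V_0,V_1)-8u\}.$$
Choose $\lambda>4k$ so that $\bar\omega+2u(\lambda-4k)<\ell$. Then
$$\max_\vartheta\Big\{J(\vartheta)-\frac\lambda4W^2(V_0,V_1)\Big\}\le\bar\omega-8uk<\ell-2u\lambda .\tag{7}$$

Define
$$\Xi(B,\vartheta)=J(\vartheta)+\frac\lambda2\big\{\operatorname{tr}[g(B)V_0]+\operatorname{tr}[g(-B)V_1]\big\}.$$
This function is continuous and affine in $\vartheta$. It is convex in $B$, because matrix inversion is convex on positive definite matrices. Sion's theorem [19] applies to a continuous convex–concave function on a product of convex sets, one of them compact. It gives $\inf_B\max_\vartheta\Xi=\max_\vartheta\inf_B\Xi$.

By (6) and (7), some $B$ therefore has $\max_\vartheta\Xi(B,\vartheta)<\ell-2u\lambda$. This maximum splits as $c_0+c_1$, where
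$$c_0=\max_{C_0,S_0}\Big\{\frac\lambda2\operatorname{tr}[g(B)V_0]-\operatorname{tr}(G_aC_0)\Big\},$$
$$c_1=\max_{C_1,S_1}\Big\{\frac\lambda2\operatorname{tr}[g(-B)V_1]+\operatorname{tr}(G_bC_1)\Big\}.$$
We have $g(B)+g(-B)=2B^2(I-B^2)^{-1}\succeq0$. Taking $C_i=0$ and $S_i=I$ shows that $c_0+c_1\ge0$. Hence $\lambda\le\ell/(2u)$.

**Step 4: the statistic.** Set
$$L_{ab}=\frac\lambda2y^\top By-c_0-\lambda u .$$
Under model $a$, apply (5) and the definition of $c_0$ with $C_0=\beta\beta^\top$. This gives
$$\log\mathbb E\,e^{(L_{ab}-\psi)/\lambda}\le-u .$$
Under model $b$, apply (5) to $-B$ and use the definition of $c_1$ with $C_1=\beta\beta^\top$. This gives
$$\log\mathbb E\,e^{(\psi-\ell-L_{ab})/\lambda}\le\frac{c_0+c_1-\ell}{\lambda}+u\le-u .$$
Markov's inequality and $\lambda\le\ell/(2u)$ complete the proof. ∎

### B.2 Proof for Lemma 2

Within this proof, subscripts $0$ and $1$ on $\Phi$, $K$ and $\psi$ refer to models $a$ and $b$. Put
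$$u_i=\log(1/\delta_i),\qquad r=0.4\sqrt{u_0+u_1},\qquad \eta=\frac1{250\,\Gamma},\qquad \tau_i=-\mathsf N^{-1}(2\delta_i)\ge0.84 .$$

The inequality $(\tau+t)^2\le2\tau^2+2t^2$ gives $1-\mathsf N(\tau)\ge e^{-\tau^2}/(2\sqrt2)$. It follows that $u_i\le\tau_i^2+\log(4\sqrt2)\le(1.86\,\tau_i)^2$. Hence
$$r\le0.744\,(\tau_0+\tau_1).\tag{8}$$

**Step 1: coupling.** Take a maximizer $(C_i,S_i)_{i=0,1}$ in (2) at radius $r$. Let $(Y_0,Y_1)$ be centred and jointly Gaussian, with covariances $V_0,V_1$ and $\mathbb E\|Y_1-Y_0\|^2\le r^2$.

We can represent each vector as
$$Y_i=\Phi_i\gamma_i+S_i^{1/2}z_i,$$
where $\gamma_i\sim\mathcal N(0,C_i)$ is independent of $z_i\sim\mathcal N(0,I)$. To do so, draw $(\gamma_i,z_i)$ from its conditional law given $Y_i$, independently for $i=0,1$. All these vectors are then centred and jointly Gaussian. Put $\beta_i=\sqrt\eta\,\gamma_i$.

**Step 2: conditional failure probabilities.** Let $\zeta\sim\mathcal N(0,I)$. For fixed $\beta\in K_i$ and $z\in\mathbb R^n$, define
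$$p_i(\beta,z)=\mathbb P\Big\{\hat t\big(\Phi_i\beta+\sqrt\eta\,S_i^{1/2}z+\sqrt{1-\eta}\,\zeta\big)\notin D_i(\beta)\Big\}.$$
The probability is over $\zeta$ and any randomization in $\hat t$.

If $z$ is standard normal, the total noise covariance is $\eta S_i+(1-\eta)I$, which lies in $\mathcal S$. So $\mathbb E_zp_i(\beta,z)\le\delta_i$, and the set $\{z:p_i(\beta,z)\le2\delta_i\}$ has measure at least $1/2$.

By (A4), moving $z$ by a distance $s$ raises $\mathsf N^{-1}(p_i)$ by at most $s\sqrt{\eta/(1-\eta)}\le s/\sqrt{249}$. Isoperimetry then gives
$$\mathsf N^{-1}\big(p_i(\beta,z)\big)\le-\tau_i+0.191\tag{9}$$
outside a set of $z$ of measure less than $0.00135$.

**Step 3: choosing a realization.** Consider three requirements:

- $\beta_i\in K_i$ for $i=0,1$;
- $\sqrt\eta\,\|Y_1-Y_0\|\le r$;
- inequality (9) holds at $(\beta_i,z_i)$ for $i=0,1$.

We bound their failure probabilities by (A3), Markov's inequality, and the independence of $\gamma_i$ and $z_i$, respectively. The probability that some requirement fails is at most
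$$\frac2{250}+\frac1{250}+0.0027<\frac1{60}.$$

The difference $\psi_1(\beta_1)-\psi_0(\beta_0)$ is a quadratic form in a centred Gaussian vector, with mean $\eta\,\omega_{ab}(r)$. By (A5), it is at least this mean with probability at least $1/60$. So some realization satisfies all three requirements together with
$$\psi_1(\beta_1)-\psi_0(\beta_0)\ge\eta\,\omega_{ab}(r)\ge\frac{0.16\,\omega_{ab}(\sqrt{u_0+u_1})}{250\,\Gamma}\ge\frac{\omega_{ab}(\sqrt{u_0+u_1})}{1600\,\Gamma}.$$
The middle inequality is (A1). Fix this realization.

**Step 4: a common output.** Apply $\hat t$ to $\sqrt\eta\,Y_0+\sqrt{1-\eta}\,\zeta$. Let $q_i$ be the probability that the output misses $D_i(\beta_i)$.

Then $q_0=p_0(\beta_0,z_0)$. The probability $q_1$ differs from $p_1(\beta_1,z_1)$ by a shift of the centre from $\sqrt\eta\,Y_1$ to $\sqrt\eta\,Y_0$, which has length at most $r$. By (A4), (8) and (9),
$$\mathsf N^{-1}(q_0)+\mathsf N^{-1}(q_1)\le-(\tau_0+\tau_1)+0.382+\frac r{\sqrt{1-\eta}}\le-0.25\,(\tau_0+\tau_1)+0.382<0 .$$
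Thus $q_0+q_1<1$. With positive probability the output lies in both $D_0(\beta_0)$ and $D_1(\beta_1)$, so these sets intersect. ∎

## C Proof for Adaptive Estimation

We prove Theorem 1. Write $\bar\epsilon_{ab}=\max(\epsilon_a,\epsilon_b)$. Multiplying all targets by $c$ leaves $h_{ab}$ unchanged, and divides both $\mathcal R$ and $\rho$ by $c$.

**Lower bound.** By this scaling, it suffices to show that $\rho\le12800\,\Gamma$ whenever some estimator has root-mean-square error at most $\epsilon_m$ under every model $m$.

Fix $a$ and $b$. Take each set $D_i(\beta)$ to be the interval of radius $4\bar\epsilon_{ab}$ around the true importance. By Chebyshev's inequality, Lemma 2 applies with
$$\delta_0=\frac{\epsilon_a^2}{16\bar\epsilon_{ab}^2},\qquad \delta_1=\frac{\epsilon_b^2}{16\bar\epsilon_{ab}^2}.$$
These satisfy $\log(1/(\delta_0\delta_1))\ge h_{ab}$. Two such intervals can intersect only if their centres differ by at most $8\bar\epsilon_{ab}$. Hence $\omega_{ab}(\sqrt{h_{ab}})\le12800\,\Gamma\,\bar\epsilon_{ab}$.

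**Upper bound.** It suffices to show that $\mathcal R\le64+18\log w$ whenever $\rho\le1$.

Group the models by the value of $\lfloor\log_2\epsilon_m\rfloor$. In each group, keep only the models that are maximal under containment, with one representative of any that coincide. At most $w$ models remain per group. Each discarded model is contained in a retained model whose target is at most twice its own. It is therefore enough to obtain error $(32+9\log w)\epsilon_m$ for the retained models. From now on, all indices range over these.

Put
$$\Lambda=3+\log w,\qquad u_{ab}=\Lambda h_{ab},\qquad \ell_{ab}=9\Lambda\bar\epsilon_{ab},\qquad t_a=9\Lambda\epsilon_a .$$
By (A1), $\omega_{ab}(\sqrt{8u_{ab}})\le8\Lambda\bar\epsilon_{ab}<\ell_{ab}$. Take $L_{ab}$ from Lemma 1 with these values, and form (3).

Let $m$ be the true model. Since $\ell_{am}\le t_a+t_m$, inequality (4) gives
$$|\hat\psi_t-\psi|\le t_m+\max\Big\{\max_b\,(L_{mb}-\psi)_+,\ \max_b\,(\psi-\ell_{bm}-L_{bm})_+\Big\}.$$

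Let $Z$ be either of the two positive parts with index $b$. Lemma 1 gives $\mathbb P(Z>xs)\le e^{-u_{mb}-x}$, where $s=\ell_{mb}/(2u_{mb})\le4.5\,\bar\epsilon_{mb}$. We also have $\bar\epsilon_{mb}\le\epsilon_me^{h_{mb}-1}$ and $e^{-u_{mb}}\le e^{-3h_{mb}}/w$. Therefore
$$\mathbb EZ^2\le2s^2e^{-u_{mb}}\le\frac{40.5\,\epsilon_m^2}{e^2w}\,e^{-h_{mb}}=\frac{40.5\,\epsilon_m^2}{e^3w}\min\Big(\frac{\epsilon_m}{\epsilon_b},\frac{\epsilon_b}{\epsilon_m}\Big).$$

If the groups of $m$ and $b$ are $k\ge1$ levels apart, the last factor is at most $2^{1-k}$. Its sum over $b$ is thus at most $5w$. Summing the second moments of all the positive parts gives at most $405e^{-3}\epsilon_m^2<(4.5\,\epsilon_m)^2$. The root-mean-square error is therefore at most
$$t_m+4.5\,\epsilon_m\le(32+9\log w)\,\epsilon_m .\qquad∎$$

## D Proof for Uncertainty Quantification and Selection

We prove Theorem 2.

**A common event for parts 1 and 2.** Put $u_{ab}=\log(2/(\delta_a\delta_b))$. Since $\delta_a\delta_b\le1/100$, we have $8u_{ab}\le10\log(1/(\delta_a\delta_b))$. By (A1), $\omega_{ab}(\sqrt{8u_{ab}})\le10\,\Omega_{ab}$.

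Given numbers $\ell_{ab}>10\,\Omega_{ab}$, take $L_{ab}$ from Lemma 1. Under model $m$, consider the event
$$L_{mb}\le\psi\ \text{ for all }b,\qquad L_{am}\ge\psi-\ell_{am}\ \text{ for all }a .$$
It fails with probability at most $2\sum_b\delta_m\delta_b/2\le\delta_m$. On this event, (4) gives, for every choice of offsets,
$$\psi-\max_a(\ell_{am}-t_a)\ \le\ \hat\psi_t\ \le\ \psi+t_m .\tag{10}$$

**Part 1.** For existence, use (10) with $\ell_{ab}=\epsilon_a+\epsilon_b$ and $t_a=\epsilon_a$.

For necessity, apply Lemma 2 to the intervals of radii $\epsilon_a$ and $\epsilon_b$ around the true importances. They intersect only if their centres differ by at most $\epsilon_a+\epsilon_b$.

**Part 2.** For existence, take $\ell_{ab}=\min(\ell_a,\ell_b)/2$, which exceeds $10\,\Omega_{ab}$. Use offsets $t_a=0$ for the lower endpoint and $t_a=\ell_a/2$ for the upper endpoint. By (10), these endpoints lie in $[\psi-\ell_m/2,\psi]$ and $[\psi,\psi+\ell_m/2]$, respectively.

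For necessity, call an output correct under a model if it contains the true importance and obeys that model's length bound. Apply Lemma 2 to the pairs $(a,m)$ and $(m,a)$. In each case, an interval of length at most $\ell_m$ contains two values that differ by at least $\Omega_{am}/\kappa$ or $\Omega_{ma}/\kappa$, respectively.

**Part 3.** In coordinates on $\ker G_a$, the restriction $a^\circ$ is a model with $N$ constraints. So Lemmas 1 and 2 apply to it.

For existence, take $L_{a^\circ b}$ from Lemma 1 with $u=\log(1/(\alpha_a\delta_b))$ and $\ell=s_b$. This is allowed because $\omega_{a^\circ b}(\sqrt{8u})\le8\,\Omega_b^\circ<s_b$. Select input $j$ when
$$\max_b\min_aL_{a^\circ b}>0 .$$

- Suppose $\psi=0$ under model $m$. With probability at least $1-\sum_b\alpha_m\delta_b\ge1-\alpha_m$, all the $L_{m^\circ b}$ are at most zero. The input is then not selected.
- Suppose $\psi>s_m$ under model $m$. With probability at least $1-\sum_a\alpha_a\delta_m\ge1-\delta_m$, all the $L_{a^\circ m}$ are at least $\psi-s_m>0$. The input is then selected.

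For necessity, apply Lemma 2 to $(a^\circ,m)$ with failure probabilities $\alpha_a$ and $\delta_m$. Let $D_0(\beta)$ consist of "not selected". Let $D_1(\beta)$ consist of "selected" if $\psi_m(\beta)>s_m$, and of both outputs otherwise. The two sets intersect only if $\psi_m(\beta_1)\le s_m$. Since the importance under $a^\circ$ is zero, maximizing over $a$ gives $s_m\ge\Omega_m^\circ/\kappa$. ∎

## E Proofs for the Examples

### E.1 Proof for Proposition 3

**Separate models.** Clearly $\omega_{00}=\omega_{10}=0$. Under model 1, $\operatorname{tr}V=2p+(1+\alpha^2)\operatorname{tr}C$. So (A2) with $P=I$ gives
$$\omega_{11}(1)\le2\sqrt{2p+2R^2}\le4R .$$
Theorem 1 for one model gives the first row.

**Two-point modulus.** This is the largest difference in importance between two parameters whose mean vectors are within distance one. Within model 1 it is at most $2R$. Between the models, the constraint forces $\alpha\|\beta\|\le1$ for the parameter of model 1, so the difference is at most $p^{1/2}$.

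**The union.** Take a feasible point for $\omega_{01}(1)$, an optimal coupling $(Y_0,Y_1)$, and $t=\operatorname{tr}C_1$. Let $F$ be the matrix that swaps the two blocks of coordinates. Then
$$2\alpha t=\mathbb E\,(Y_1-Y_0)^\top F(Y_1+Y_0)\le\sqrt{\operatorname{tr}V_1}+\sqrt{\operatorname{tr}V_0}\le2\sqrt{2p+2t}+1 .$$
Hence $t\lesssim\sqrt p/\alpha+\alpha^{-2}\lesssim p^{3/4}$.

Conversely, take $C_0=C_1=p^{-1/4}I$. Then
$$\|V_1-V_0\|_F^2=p^{1/2}(2\alpha^2+\alpha^4)\le3,$$
so $W\le1$ by (A2). Thus $\omega_{01}(1)\ge p^{3/4}$. Theorem 1 with equal targets gives the third row.

**Polynomials of degree at most two.** Split $y$ into blocks $y^{(1)},y^{(2)}\in\mathbb R^p$. Both models are invariant under applying the same orthogonal map to the two blocks. Averaging over these maps does not increase the worst-case risk. So we may assume that the estimator is
$$b_1\|y^{(1)}\|^2+2b_2\langle y^{(1)},y^{(2)}\rangle+b_3\|y^{(2)}\|^2+c .$$

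Let $\epsilon$ be its risk. Comparing its means at $\beta=0$ and $\|\beta\|=R$ in each model gives
$$|b_1|\le2\epsilon/R^2,\qquad |b_1+2\alpha b_2+\alpha^2b_3-1|\le2\epsilon/R^2 .$$
If $\epsilon\le R^2/8$, it follows that $|b_2|\ge1/(8\alpha)$ or $|b_3|\ge1/(4\alpha^2)$.

Under model 0 with $\|\beta\|=R$, the variance is at least $4b_2^2R^2+2pb_3^2$. Therefore
$$\epsilon\ge\min\Big\{\frac{R^2}8,\ \frac R{4\alpha},\ \frac{\sqrt p}{4\alpha^2}\Big\}\ge\frac{p^{7/8}}8 .$$

**The sum of the classes.** This is a single model with $N=2$. Its mean is $\Phi_0\beta'+\Phi_1\beta''$, its constraints are $\|\beta'\|,\|\beta''\|\le R$, and its importance is $\|\beta''\|^2$.

Compare the zero prior with the prior $\beta''=-\beta'\sim\mathcal N(0,I_p)$, which is admissible because $p\le R^2$. The marginal covariances differ by $\operatorname{diag}(0,\alpha^2I)$, which has Frobenius norm one. By (A2), the modulus at radius one is at least $p$. Theorem 1 gives the last row. ∎

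### E.2 Proof for Proposition 4

Here $C_0$ and $C_1$ are scalars in $[0,R^2]$, and $\omega_{a0}=0$ for every $a$.

For the pair $(0,m)$ with $m\ge1$, apply (A2) with the projection onto $e_m$. It gives $\sqrt{1+\alpha^2C_1}\le2$, so $\omega_{0m}(1)\le3\log k$.

For $a,b\ge1$, the projection onto $e_0$ gives
$$\omega_{ab}(1)\le2\sqrt{1+R^2}\le3\log k .$$

For the lower bound, compare model 0 at $\beta=R$ with the uniform mixture of models $1,\dots,k$ at $\beta=R$. The importances are $0$ and $R^2$. The chi-squared divergence of the mixture from the first law is
$$\frac{e^{\alpha^2R^2}-1}k\le k^{-1/2},$$
so their total variation distance is at most $1/2$. Any test between them has error probabilities summing to at least $1/2$.

Apply this to the test that compares an estimator with $R^2/2$. At one of these parameters, the estimation error is at least $R^2/2=(\log k)^2/4$ with probability at least $1/4$. ∎
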